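# Effects of exact line search for Scaled L-SVRG

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Scaled L-SVRG with the step size found by exact line search on the full objective. The objective is a mean of $m$ convex $L$-smooth functions, the initial gap is $\Delta$, and the target gradient norm is $\epsilon$. Put $K=L\Delta/\epsilon^2$, and let $\tau$ be the mean time between full gradients. If the preconditioners are uniformly well conditioned and the search interval is not too short, then $O(\min\{\tau K/\ln\tau,\,K^2\})$ iterations suffice in expectation, whatever the momentum $\beta$. Our main result is a high-dimensional problem on which every momentum schedule needs $\Omega(\min\{\tau K/\ln K,\,K^2\})$ iterations. On it the search takes steps much longer than $1/L$. The bounds match when $K$ is at most polynomial in $\tau$. Thus, for $\tau=m\le K\le m^{O(1)}$, the worst-case cost is $\Theta(mK/\ln m)$ component gradients, against $O(mK)$ for gradient descent and $O(m^{2/3}K)$ for L-SVRG with a constant step. A weaker polynomial slowdown occurs with steps of order $1/L$ on least squares in two unknowns.

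## 1 Literature review

SVRG [1] and its loopless version L-SVRG [2, 3] allow a stochastic method to use a constant step. With a suitable step they reach gradient norm $\epsilon$ after $O(m+m^{2/3}K)$ component gradients [4, 5]. Sadiev et al. [6] extended this bound to momentum updated preconditioners. Pasechnyuk, Gasnikov and Takáč [7] gave a rate in terms of the harmonic mean of local smoothness constants, with an error term that depends on $\beta$. To exploit the local constants, they ran the method with line search on the full objective. They observed that small $\beta$ then becomes harmless, but gave no theory for this variant.

For gradient descent on smooth strongly convex functions, exact line search has the worst-case rate of the best constant step [8]. For SVRG, certain Armijo-type and Polyak-type rules can fail to converge [9, 10]. The closest result we know is that of Collins-Woodfin et al. [11]: in a high-dimensional limit of least squares, an idealized line search can make plain SGD arbitrarily slower than a constant step. These works do not determine the complexity of exact line search under variance reduction. We determine it for L-SVRG with convex components, up to constants when $K\le\tau^{O(1)}$. Our tools include Hardy's inequality [12] and smooth convex interpolation [13].

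## 2 One-step effects

Let $f=\frac1m\sum_{i=1}^m f_i$, where each $f_i:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, and let $f(x_0)-\inf f\le\Delta$. Fix $p\in(0,1)$ and $\bar\eta\in(0,\infty]$, and put $\tau=1/(1-p)$. The method starts from $y_0=x_0$ and $P_0=I$.

> **Scaled L-SVRG with line search, iteration $t$**
>
> 1. Draw $i_t$ uniformly and set $g_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(y_t)+\nabla f(y_t)$.
> 2. Choose $\eta_t\in[0,\bar\eta]$ minimizing $f(x_t-\eta P_t^{-1}g_t)$, and set $x_{t+1}=x_t-\eta_tP_t^{-1}g_t$.
> 3. Set $y_{t+1}=y_t$ with probability $p$, and $y_{t+1}=x_t$ otherwise.
> 4. Set $P_{t+1}=\beta_{t+1}P_t+(1-\beta_{t+1})d_{t+1}$, where $\beta_{t+1}\in(0,1]$.

We call $y_t$ the *anchor* and the second option in step 3 a *refresh*. The matrix $d_{t+1}$ may be the full or sampled Hessian at $x_{t+1}$, its diagonal, or Hutchinson's estimate of the diagonal. It may be truncated from below at a level at most $1$. The experiments of [7] use $\bar\eta=1$. If $\bar\eta=\infty$, we assume that the minimum in step 2 is attained.

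For upper bounds we use only that $P_t$ is known before iteration $t$ and satisfies

$$\boxed{\lambda_tI\preccurlyeq P_t\preccurlyeq\chi\lambda_tI\quad\text{for some }0<\lambda_t\le\bar\eta L.}\tag{1}$$

This does not restrict how fast $P_t$ changes. Define

$$\delta_t=f(x_t)-f(x_{t+1}),\qquad V(x,y)=\Big(\frac1m\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\Big)^{1/2}.$$

The function $V$ satisfies the triangle inequality, and $V(x_t,y_t)^2$ bounds the variance of $g_t$. Write $\mathbb E_t$ for expectation given everything before iteration $t$.

**Proposition 1.** *If $z$ minimizes $f$ on a segment containing $x$, then $V(x,z)^2\le2L(f(x)-f(z))$. In particular, $V(x_t,x_{t+1})^2\le2L\delta_t$. Under (1), every $\theta\in[0,1]$ known before iteration $t$ satisfies*

$$\mathbb E_t\delta_t\ge\frac{\theta}{2\chi L}\|\nabla f(x_t)\|^2-\frac{\theta^2}{2L}V(x_t,y_t)^2.\tag{2}$$

So a step can create variance only by decreasing the objective, and this relation does not involve the preconditioner.

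## 3 Cumulative effects

For $t\ge1$, let $A_t=t-r$, where $r$ is the last iteration before $t$ with a refresh, or $r=0$ if there is none. Thus $y_t=x_{t-A_t}$. Let $T_\epsilon$ be the first $t$ with $\|\nabla f(x_t)\|\le\epsilon$.

**Theorem 1.** *Let the $f_i$ be convex and $L$-smooth, let (1) hold, and let $K=L\Delta/\epsilon^2\ge1$. Then*

$$\mathbb E\sum_{t\ge1}\frac{\|\nabla f(x_t)\|^2}{A_t}\le10\chi L\Delta,\qquad
\mathbb E\,T_\epsilon\le1+\min\Big\{\frac{10\chi\tau K}{\ln\tau},\ 64\chi^2K^2\Big\}.$$

The momentum enters only through $\chi$, and no error accumulates when $\beta_t$ is small. This is a worst-case counterpart of the observation in [7].

The dependence on $\tau$ is poor, however. An iteration whose anchor has age $a$ is credited with $1/a$ of a gradient step, so the $\tau$ iterations between two refreshes count as about $\ln\tau$ gradient steps. With a constant step they count as $\tau^{1/3}$ gradient steps [5, Corollary 1]. We show next that the loss belongs to the method.

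## 4 Synthesis

**Theorem 2.** *There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$, let $\bar\eta\in(0,\infty]$, and let $m$ be divisible by $4$. There exist $L,\Delta,\epsilon$ with $L\Delta/\epsilon^2=K$, convex $L$-smooth $C^2$ functions $f_1,\dots,f_m$ in dimension $O(K^2\ln K)$, and a point $x_0$ with $f(x_0)-\inf f\le\Delta$, such that for every $p\in(0,1)$ and every rule for choosing $\beta_t$,*

$$T_\epsilon\ge c\min\Big\{\frac{\tau K}{\ln K},\ K^2\Big\}\quad\text{with probability at least }0.9.$$

Along the slow runs, every line search has a unique solution and (1) holds with $\chi=1$. Hence, for fixed $\chi$ and $q$, and for $K_0\le K\le\tau^q$, the worst case over the problems and preconditioners of Theorem 1 is

$$\boxed{\mathbb E\,T_\epsilon=\Theta\big(\min\{\tau K/\ln\tau,\ K^2\}\big).}$$

For larger $K$, a gap of $\ln K/\ln\tau$ remains.

An iteration costs $\Theta(1+m/\tau)$ component gradients on average. Therefore every choice of $p$ costs $\Omega(\min\{mK/\ln K,K^2\})$ component gradients on this problem, even if the line search is free. For $K\ge m$ this is within a logarithm of the bound for gradient descent.

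The construction makes Proposition 1 tight up to constants. About $k$ iterations after a refresh, half of the samples carry noise of norm about $\sqrt k$. Their directions meet a steep wall and gain $O(1/k)$. The other half give an almost flat direction. The search follows it a long way, gains $O(1/k)$ on average, and changes the component gradients by about $1/\sqrt k$. These changes add up, so the noise keeps growing like $\sqrt k$.

The problem in Theorem 2 is not strongly convex, and its $\bar\eta L$ is so large that the cap never binds. The next example has neither feature.

## 5 Effects on least squares

For $x\in\mathbb R^2$, put $r=(x^1-x^2)/\sqrt2$ and $h=(x^1+x^2)/\sqrt2$. Let $\mu=1/\kappa$, and let half of the components equal each of

$$f_\pm(x)=\frac{(h\pm\sqrt\mu\,r)^2}{1+\mu}.$$

The components are $2$-smooth, $\min f=0$, and $f$ has condition number $\kappa$. The Hessian of $f$ has unit diagonal, so the update with the exact diagonal gives $P_t=I$ for all $\beta_t$.

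**Theorem 3.** *Run the method on this problem with $d_t=\operatorname{diag}\nabla^2f(x_t)$ and $\bar\eta=1$, starting from $(r,h)=(\kappa,0)$. If $\kappa$ is sufficiently large and $\sqrt\kappa\ln^2\kappa\le\tau\le\kappa^2$, then with probability at least $0.9$,*

$$f(x_t)\ge f(x_0)/4\quad\text{for all }t\le50^{-3}(\tau\kappa)^{2/3}.$$

For $\tau=m=\kappa$, line search thus needs $\Omega(\kappa^{4/3})$ iterations, while a constant step needs $O(\kappa\ln\kappa)$ by [5, Theorem 3.1]. We do not claim that $4/3$ is the worst possible exponent for strongly convex problems.

## A Omitted proofs

### A.1 Proof of Proposition 1

Convexity and smoothness give

$$\|\nabla f_i(x)-\nabla f_i(z)\|^2\le2L\big(f_i(x)-f_i(z)-\langle\nabla f_i(z),x-z\rangle\big).$$

Average over $i$ and use $\langle\nabla f(z),x-z\rangle\ge0$ to get the first claim.

For (2), put $B=\lambda_tP_t^{-1}$, so that $I/\chi\preccurlyeq B\preccurlyeq I$. Comparison with the admissible step $\theta\lambda_t/L$ gives

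$$\mathbb E_t\delta_t\ge\frac\theta L\langle\nabla f(x_t),B\nabla f(x_t)\rangle-\frac{\theta^2}{2L}\big(\|B\nabla f(x_t)\|^2+V(x_t,y_t)^2\big).$$

Now use $\theta^2B^2\preccurlyeq\theta B$. ∎

### A.2 Proof of Theorem 1

By the triangle inequality and Proposition 1,

$$\frac{V(x_t,y_t)^2}{A_t^2}\le2L\Big(\frac1{A_t}\sum_{s=t-A_t}^{t-1}\sqrt{\delta_s}\Big)^2.$$

Hardy's inequality states that $\sum_a(\frac1a\sum_{l\le a}c_l)^2\le4\sum_lc_l^2$ for $c_l\ge0$. Apply it to each group of iterations with the same $t-A_t$. Different groups involve disjoint sets of $\delta_s$, so $\sum_tV(x_t,y_t)^2/A_t^2\le8L\Delta$. Summing (2) with $\theta=1/A_t$ proves the first claim.

Fix $T$, and let $w_a$ be the expected number of $t$ with $1\le t<\min\{T_\epsilon,T\}$ and $A_t=a$. Age $a+1$ arises only from age $a$ without a refresh, so $w_{a+1}\le pw_a$. Put $\pi_a=(1-p)p^{a-1}$. Both $w_a/\pi_a$ and $1/a$ are nonincreasing, so Chebyshev's sum inequality gives

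$$10\chi K\ge\sum_a\frac{w_a}a\ge\sum_aw_a\sum_a\frac{\pi_a}a=\frac{\ln\tau}{\tau-1}\sum_aw_a.$$

Letting $T\to\infty$ gives the first bound on $\mathbb E\,T_\epsilon$.

Finally, let $z$ minimize $f$ on $[x_t,y_t]$. Proposition 1 gives $V(x_t,y_t)\le V(x_t,z)+V(y_t,z)\le\sqrt{8L\Delta}$. With $\theta=1/(16\chi K)$, inequality (2) yields $\mathbb E_t\delta_t\ge\Delta/(64\chi^2K^2)$ whenever $t<T_\epsilon$. Since $\sum_t\delta_t\le\Delta$, the second bound follows. ∎

### A.3 Proof of Theorem 2

We prescribe gradients and values on a finite tree that covers the likely runs of the method. We then show that convex functions with these data exist.

Let $Z$ be large. It will be a constant multiple of $K$. Put

$$M=\lceil3\log_2Z\rceil,\qquad S=10^6M,\qquad\rho^2=12Z,\qquad s_k=\min\{\sqrt{S+k},\rho\},$$

and assume $S\le Z$. All $O(\cdot)$ constants are absolute. The components have three *types* $i=-1,0,1$, in proportions $\frac14,\frac12,\frac14$, and we index them by type.

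**Step 1. The tree.** Each vertex is a *block* of *states* $v_0,\dots,v_M$. It has a depth $d$, an epoch $j$ and a stage $k$. The root has $(d,j,k)=(0,1,1)$. From each state $v_r$, two edges lead to the first states of two child blocks:

- an *advance* edge of price $\gamma=(r+1)/s_k^2$, to a block with $(d+1,j,k+1)$;
- a *restart* edge of price $\gamma=S$, to a block with $(d+1,j+1,1)$.

Keep only the blocks for which $S$ plus the prices on the path from the root is at most $Z$. The depth is then at most $12Z^2$.

Take orthonormal vectors $e_*,o_0$ and $o_j,u_j,e_j,e_j'$ for each epoch number $j$. Add an orthogonal subspace $Q_d\cong\mathbb R^{M+1}$ for each depth. The total dimension is $O(Z^2\ln Z)$. We define the data block by block, from the root down.

**Step 2. Noise vectors.** Each block carries a vector $N$. For a block of epoch $j$ and stage $k$, let $N_0$ be the vector of the block from which this epoch was entered, with $N_0=\rho e_*$ if $j=1$. Put

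$$\nu_0=\rho N_0/\|N_0\|,\qquad\nu_l=\nu_0+s_le_j+(-1)^le_j'/s_l\quad(l\ge1).$$

Let $N_l$ be the orthogonal projection of $N_{l-1}$ onto $\mathbb R\nu_l$. Set $N=N_k$ and $\xi=N_k-N_0$.

Since $\|N_l\|\le\rho\le\|\nu_l\|$, we have $\|N_{l+1}-N_l\|\le\|\nu_{l+1}-\nu_l\|$. Hence

$$\|N_1-N_0\|\le2s_1,\qquad\|N_{l+1}-N_l\|\le3/s_l\ \ (l\ge1),\qquad\|\xi\|\le8s_k.\tag{3}$$

The last bound follows by summation if $s_k<\rho$, and from $\|\xi\|\le2\rho$ otherwise. By Pythagoras, $\|N\|^2$ loses at most $9S$ at the root and $9\gamma$ on each edge. So $\|N\|\ge\rho/2$ throughout the tree.

Put

$$\lambda=\frac{s_ks_{k+1}(s_{k+1}-s_k)}{s_k+s_{k+1}}\in[0,\tfrac14],\qquad\zeta=s_k+\frac\lambda{s_k}=s_{k+1}-\frac\lambda{s_{k+1}}.$$

The vector $e_j+(-1)^k\lambda e_j'-\zeta\nu_0/\rho^2$ is orthogonal to $\nu_k$ and $\nu_{k+1}$, and its norm is at most $3/2$. Let $n_k$ be its normalization. Then

$$n_k\perp N_k,N_{k+1},\qquad N_{k+1}-N_k\perp N_{k+1},\qquad\sigma:=\langle n_k,\xi\rangle\ge s_k/3.\tag{4}$$

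The *dead space* $W$ of the block is the orthogonal complement of $N_0$ in $\operatorname{span}\{e_*,u_l,e_l,e_l':l<j\}$. Dead spaces increase along each branch, because $N_k\in\operatorname{span}\{N_0,e_j,e_j'\}$. All restart children of one block have the same dead space.

**Step 3. Gradients.** At the state $v=v_r$, the gradient of type $i$ will be

$$G_i(v)=\psi_v+2i^2a_v+iN,\qquad a_v=o_j+\alpha_ru_j+h_rn_k,\qquad\psi_v=b+\omega_r.$$

The mean gradient is $\psi_v+a_v$. We also write $\psi_r,a_r$ for $\psi_v,a_v$, and $N_v$ for $N$. Step 4 defines $\alpha_r,h_r$ and a basis $\omega_0,\dots,\omega_M$ of $Q_d$. The vector $b$ depends only on the block and lies in the span of $o_0,\dots,o_{j-1}$ and $Q_0,\dots,Q_{d-1}$. Thus all gradients in the block and its descendants are orthogonal to $W$.

An edge from a state $z$ into a block of epoch $j'$ has *nominal direction* $\bar g=\psi_z+o_{j'-1}$. To define $b$, impose the following conditions:

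- $\langle b,o_l\rangle=-2(l+1)$ for $l<j$;
- $\langle b,\bar g\rangle=0$ for the edge entering the block, and $\langle b,\bar g\rangle=-1$ for the earlier edges of its path;
- $\langle b,\psi_z\rangle=2j+1$ for each state $z$ of an ancestor block at which no edge of the path starts.

These equations can be solved one depth at a time. Indeed, the vectors $\psi_z$ of the ancestor at depth $l$ project to a basis of $Q_l$ and have no components in deeper subspaces. Finally, multiply $b$ by a positive number so that $\|b\|\le\rho^{-4}/10$.

We need the following property.

**(P)** *If an edge leaves an ancestor block and is off the path, then $\langle b,\bar g\rangle>0$. The only possible exceptions are restart edges that start at the same state as a non-final advance edge of the path.*

To check it, compute before rescaling. If no edge of the path starts at the same state, the value is at least $2j+1-2j$. If the path takes the restart edge from that state, the value for the advance edge is larger by $2$, hence at least $1$. If the path takes the advance edge as its final edge, the value for the restart edge is $2j$.

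**Step 4. Inside a block.** Let $\Gamma$ be diagonal on $Q_d$ with distinct entries in $(0,1]$, and zero elsewhere. Let $\omega_0\in Q_d$ have equal positive coordinates and norm $\rho^{-2}/2$. Put $\alpha_0=1$ and $h_0=\pm6/\sigma$, with the sign chosen in Step 5. With $\iota_r=\operatorname{sign}h_r$, define

$$\hat g_r=\psi_r-o_{j-1}+2a_r+\iota_r\xi,$$

$$\omega_{r+1}=(I-\eta_r\Gamma)\omega_r,\qquad\alpha_{r+1}=(1-6\eta_r)\alpha_r,\qquad h_{r+1}=h_r-\eta_r(2h_r+\iota_r\sigma).$$

Here $\eta_r$ is determined by $\langle\psi_{r+1}+a_{r+1},\hat g_r\rangle=0$, that is,

$$\eta_r=\frac{\langle\psi_r,\psi_r-o_{j-1}\rangle+2+2\alpha_r^2+|h_r|(2|h_r|+\sigma)}{\langle\omega_r,\Gamma\omega_r\rangle+12\alpha_r^2+(2|h_r|+\sigma)^2}.$$

We estimate these quantities by induction on $r$, using $\sigma^2\ge10^5M$. From $|h_r|\le6/\sigma$, $\alpha_r\in[0.99,1]$ and $\|\psi_r\|\le\rho^{-2}$ we get $0<\eta_r\le11/\sigma^2$. The steps therefore sum to at most $1.1\cdot10^{-4}$, so $\alpha_r$ and the coordinates of $\omega_r$ decrease by less than one percent in total. The equation defining $\eta_r$ gives

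$$-h_{r+1}(2h_r+\iota_r\sigma)=\langle\psi_{r+1},\psi_r-o_{j-1}\rangle+2+2\alpha_r\alpha_{r+1}\in[3.9,4.1].\tag{5}$$

Thus $\iota_{r+1}=-\iota_r$ and $|h_{r+1}|\le4.1/\sigma$, which closes the induction.

Each $\omega_r$ is a polynomial of degree exactly $r$ in $\Gamma$ applied to $\omega_0$, so these vectors form a basis of $Q_d$. Also $\langle\omega_r,\omega_{r'}\rangle\ge\rho^{-4}/5>\|b\|$. Consequently,

$$\langle\psi_v,\bar g\rangle>0\quad\text{for every state }v\text{ of the block and every edge leaving the block.}\tag{6}$$

Reversing the sign of the noise gives an ascent direction:

$$\langle\psi_r+a_r,\ \hat g_r-2\iota_r\xi\rangle<0.\tag{7}$$

For $r=0$ the left side is at most $4.1-6$. For $r\ge1$, subtract $\langle\psi_r+a_r,\hat g_{r-1}\rangle=0$. By (5), the result is

$$-\eta_{r-1}\big[\langle\omega_r,\Gamma\omega_{r-1}\rangle+12\alpha_r\alpha_{r-1}+2h_r(2h_{r-1}+\iota_{r-1}\sigma)\big]\le-\eta_{r-1}(11.7-8.2).$$

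Define

$$q_r=-\sum_{l<r}\eta_l\hat g_l,\qquad\theta_r=\sum_{l<r}\iota_l\eta_l,\qquad H_i=\Gamma+2i^2(3u_ju_j^\top+n_kn_k^\top).$$

Then $0\preccurlyeq H_i\preccurlyeq6I$ and $G_i(v_r)=G_i(v_0)+H_iq_r$. The identity $\sigma\theta_r=h_0-h_r-2\sum_{l<r}\eta_lh_l$ gives $0\le\iota_0\theta_r\le11/\sigma^2$. Let $U$ be the span of all $o_l$ and $u_l$. By (3), the projections of $q_r$ satisfy

$$\|\operatorname{pr}_Uq_r\|=O(r/s_k^2),\qquad\|\operatorname{pr}_{U^\perp}q_r\|=O(1/s_k).\tag{8}$$

**Step 5. Positions and values.** Give the edges leaving depth $d$ the length $\Lambda_d$ if they advance and $\Lambda_d'$ if they restart. The lengths are chosen in Step 7. The first state of the root has position $X=0$ and values $F_i=0$. Inside a block, put

$$X_{v_r}=X_{v_0}+q_r,\qquad F_i(v_r)=F_i(v_0)+\langle G_i(v_0),q_r\rangle+\tfrac12\langle q_r,H_iq_r\rangle.$$

Along an edge of length $\Lambda$ and price $\gamma$, change $X$ by $-\Lambda\bar g$ and every $F_i$ by $-C\gamma$. The absolute constant $C\ge1$ is also chosen in Step 7.

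The quantity $R=(F_1-F_{-1})/2$ changes only inside blocks, where

$$R(v_r)-R(v_0)=-\theta_r\langle N,\xi\rangle.$$

This change has absolute value at most $792\rho/s_k\le\rho$, and its sign for all $r$ is set by $\iota_0$. Choose $\iota_0$ so that it opposes the sign of $R(v_0)$. Then $|R|\le\rho$ everywhere.

Between $v_0$ and $v_r$, the quantity $F_i-iR$ falls by at most $|\langle\psi_0+2i^2a_0,q_r\rangle|$, which is $O((r+1)/s_k^2)$ by (8). Summing along a path gives

$$F_i(v)\ge-O(CZ)\quad\text{for all states }v.\tag{9}$$

**Step 6. The intended run.** Suppose that the iterate is in state $v=v_r$, the anchor is in state $y$, and type $i$ is drawn. The prescribed gradients give

$$g=\psi_v+a_y+2i^2(a_v-a_y)+i(N_v-N_y).$$

Call the anchor *fresh* if $y=v$, or if $y$ immediately precedes $v$ on its path and has the same epoch. Call it *old* if $a_y\in o_{j-1}+W$ and $N_y\in N_0+W$. The run starts at $x_0=y_0=0$ with a fresh anchor and moves along $-g$ as follows.

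*Fresh anchor.* Here $g=\bar g+\tilde g$, where $\bar g$ is the nominal direction of the restart edge from $v$. The vector $\tilde g$ is a combination of $u_j$ and $n_k$, and also of $n_{k-1}$ and $N_k-N_{k-1}$ if $y$ lies in the preceding block. By (3), (4) and Step 4,

$$\tilde g\perp N_k,\qquad\|\tilde g-u_j\|\le0.1.\tag{10}$$

So $\tilde g$ lies in the dead space of the restart child. The run takes the step $\Lambda_d'$ and enters that child. The next anchor is $y$ or $v$, and both are old there by (4).

*Old anchor.* There are three cases.

- If $i=0$, then $g$ equals the nominal direction of the advance edge modulo $W$. The run takes the step $\Lambda_d$ and enters the advance child.
- If $i=\iota_r$, then $g=\hat g_r$ modulo $W$. The run takes the step $\eta_r$ to $v_{r+1}$.
- If $i=-\iota_r$, the run stays in place.

The anchor remains old unless there is a refresh, which makes it fresh.

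The run stops if the required state is absent from the tree. A point that some run visits in state $w$ is called a *point of $w$*. It lies in $X_w+W$, where $W$ is the dead space of the block of $w$. There are finitely many such points. After each move, the new mean gradient is orthogonal to $g$. When the run stays in place, the mean gradient has negative inner product with $g$, by (7).

**Step 7. Interpolation inequalities.** Put $\ell_{i,v}(x)=F_i(v)+\langle G_i(v),x-X_v\rangle$. We claim that $C$ and the lengths can be chosen so that

$$D:=\ell_{i,w}(x)-\ell_{i,v}(x)>\tfrac1{26}\|G_i(w)-G_i(v)\|^2\tag{11}$$

for all types $i$, all states $v\ne w$, and all points $x$ of $w$. Note that $\ell_{i,w}(x)=F_i(w)$.

*(a) The states lie in the same block.* With $q=X_w-X_v$, we have $D=\frac12\langle q,H_iq\rangle\ge\frac1{12}\|H_iq\|^2$. Moreover, $H_iq=G_i(w)-G_i(v)\ne0$, because the $\omega_r$ are distinct.

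*(b) The block of $v$ is a child of the block of $w$.* Let the connecting edge go from $z$ to $z'$ and have price $\gamma$. Put $q=X_w-X_z$, $q'=X_v-X_{z'}$ and $J=G_i(z)-G_i(z')$. Let $H_i'$ be the matrix of the child. Since $G_i(v)$ is orthogonal to the nominal direction of the edge and to $x-X_w$,

$$D=C\gamma+\langle J,q\rangle+\tfrac12\langle q,H_iq\rangle+\tfrac12\langle q',H_i'q'\rangle-\langle H_i'q',q\rangle,$$

$$G_i(w)-G_i(v)=J+H_iq-H_i'q'.$$

For a restart edge, $\|q\|,\|q'\|=O(1)$, $\|J\|=O(\sqrt S)$ and $\gamma=S$. So (11) holds for large $C$.

For an advance edge, $s_k^{-2}\le\gamma\le1$. The projection of $J$ on $U$ has norm $O(\gamma)$, because $1-\alpha_r=O(r/s_k^2)$ and $\|\psi_z\|,\|\psi_{z'}\|\le\rho^{-2}$. Its projection on $U^\perp$ has norm $O(1/s_k)$. Both $H_i$ and $H_i'$ equal $6i^2u_ju_j^\top$ plus a bounded matrix supported on $U^\perp$. By (8),

$$D\ge C\gamma+3i^2\langle u_j,q-q'\rangle^2-O(\gamma),$$

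$$\|G_i(w)-G_i(v)\|^2\le72i^2\langle u_j,q-q'\rangle^2+O(\gamma).$$

The hidden constants do not depend on $C$, so again (11) holds for large $C$. Fix such a $C$. Cases (a) and (b) do not involve the lengths.

*(c) All other pairs.* Let $\mathcal B$, of depth $d$, be the last block common to the paths to $v$ and $w$. Since $G_i(v)$ is orthogonal to the dead space of $\mathcal B$, the gap $D$ for a given run is an affine function of

$$\Lambda_d,\ \Lambda_d',\ \Lambda_{d+1},\ \Lambda_{d+1}',\ \dots$$

We show that its first nonzero coefficient in this order is positive.

If the path to $v$ leaves $\mathcal B$, its edge contributes its length times $-\langle G_i(v),\bar g\rangle=-\langle b,\bar g\rangle$, where $b$ belongs to the block of $v$. This is zero if $v$ lies in a child of $\mathcal B$, and positive if $v$ lies deeper. This settles the case $w\in\mathcal B$, since (a) and (b) are excluded.

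Otherwise the run to $x$ leaves $\mathcal B$ along an edge that is off the path to $v$. Let $g$ and $\bar g$ now denote its actual and nominal directions. It contributes its length times $\langle G_i(v),g\rangle$. There are four possibilities.

- The edge advances. Then $g-\bar g$ is in the dead space of $\mathcal B$, so $\langle G_i(v),g\rangle=\langle\psi_v,\bar g\rangle$. This is positive by (6) if $v\in\mathcal B$, and by (P) otherwise.
- The edge restarts, and $v$ lies below another restart edge of $\mathcal B$. Then $\tilde g$ is in the dead space of the block of $v$. Again $\langle G_i(v),g\rangle=\langle\psi_v,\bar g\rangle>0$, by (P).
- The edge restarts, and $v$ lies in $\mathcal B$ or in an advance child of $\mathcal B$. Then
$$\langle G_i(v),g\rangle=\langle\psi_v,\bar g\rangle+2i^2\langle a_v,o_j+\tilde g\rangle+i\langle N_v-N_k,\tilde g\rangle.$$
The first term is positive by (6) or (P). By (3) and (10), $\langle a_v,o_j+\tilde g\rangle\ge1$ and $|\langle N_v-N_k,\tilde g\rangle|\le1$. So the sum is positive.
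- The edge restarts, and $v$ lies strictly below an advance child of $\mathcal B$. Then the coefficient of $\Lambda_d$ is already positive, and this edge affects only that of $\Lambda_d'$.

There are finitely many inequalities, and their right sides do not depend on the lengths. Choose the lengths in reverse order, each at least $1$ and sufficiently large given those already chosen. This proves (11).

**Step 8. The functions.** Add an index $\star$ with $\ell_{i,\star}\equiv-C'Z$ and $G_i(\star)=0$. By (9) and $\|G_i(w)\|^2=O(Z)$, inequality (11) also holds for $v=\star$ if $C'$ is a large absolute constant.

To exclude ties in the line search, let $\Phi(x)=\sum_l\varphi(x^l)$, where the sum runs over the coordinates of $Q=\bigoplus_dQ_d$. Here $\varphi(0)=\varphi'(0)=0$ and $\varphi''=\min\{1,\operatorname{dist}(\cdot,\mathcal X)\}$, and $\mathcal X$ is the finite set of $Q$-coordinates of all $X_v$. The function $\Phi$ is nonnegative, $1$-smooth and strictly convex on $Q$. Its Hessian vanishes at every point of every state.

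Subtract from each $\ell_{i,v}$ with $v\ne\star$ the tangent function of $\vartheta\Phi$ at $X_v$. Call the resulting family $\tilde\ell_{i,v}$, with gradients $\tilde G_i(v)$. For small $\vartheta\in(0,1]$, it still satisfies the strict inequalities (11). The following is a form of the interpolation theorem of [13]. Define the Moreau envelope

$$\tilde f_i(x)=\min_z\Big\{\max_v\Big(\tilde\ell_{i,v}(z)+\tfrac1{26}\|\tilde G_i(v)\|^2\Big)+\tfrac{13}2\|z-x\|^2\Big\}.$$

It is convex and $13$-smooth. Keeping one term of the maximum gives $\tilde f_i\ge\tilde\ell_{i,v}$ for each $v$. Taking $z=x-\tilde G_i(w)/13$ gives

$$\tilde f_i(x)\le\max_v\Big(\tilde\ell_{i,v}(x)+\tfrac1{26}\|\tilde G_i(v)-\tilde G_i(w)\|^2\Big).$$

By (11), $\tilde f_i=\tilde\ell_{i,w}$ near each point of $w$. Convolve $\tilde f_i$ with a sufficiently narrow smooth symmetric kernel, add $\vartheta\Phi$, and call the result $f_i$.

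Each $f_i$ is convex, $C^2$ and $14$-smooth, with $f_i(0)=0$ and $f_i\ge-C'Z$. At each point of $w$ it has gradient $G_i(w)$ and zero Hessian. Every direction in Step 6 has a nonzero $Q$-component, so $f$ is strictly convex along it. The steps of the intended run are therefore the unique minimizers over $\eta\ge0$. At all these points, $\|\nabla f\|\ge\|a_w\|>1$.

Because the Hessians vanish along the run, every allowed update gives $P_t=\lambda_tI$ with $0<\lambda_t\le1$, whatever the $\beta_t$. Choose $\epsilon\ge1$ so that $\epsilon\bar\eta$ exceeds every step and edge length above, and multiply all $f_i$ by $\epsilon$. All required steps now lie in $[0,\bar\eta]$, so the method follows the intended run until that run stops. We have $L=14\epsilon$ and $\Delta=C'Z\epsilon$, and we take $Z=K/(14C')$.

**Step 9. Duration.** Fix an integer $T\le Z^2$. A sample of type $0$ always leaves the current block. So the run can ask for a successor of $v_M$ only after $M+1$ consecutive nonzero types. Within $T$ iterations, this has probability at most $T2^{-M}\le1/Z$.

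Let $\Pi$ be $S$ plus the prices of all edges requested in the first $T$ iterations. A missing edge is requested only if $\Pi>Z$. Let $Y$ be the number of refreshes in these iterations, so $\mathbb EY=T/\tau$.

There are at most $Y+1$ restarts. The price of an advance edge is at most $s_k^{-2}$ times the number of iterations spent in its block. Writing $k_t$ for the stage at iteration $t$, and summing over the iterations performed, we get

$$\Pi\le S(Y+2)+\sum_t\big(1/k_t+\rho^{-2}\big).$$

Iterations $t-A_t+2,\dots,t-1$ have old anchors, and each sample of type $0$ among them raises the stage. Given the refresh times, the number of these samples is binomial with $(A_t-2)_+$ trials. Since $\mathbb E[1/(1+\mathrm{Bin}(l,\frac12))]\le2/(l+1)$, the term $1/k_t$ contributes at most $4/A_t$ in conditional expectation for $t\ge1$. Also $\sum_{1\le t<T}1/A_t\le(Y+1)(1+\ln T)$. Therefore

$$\mathbb E\,\Pi=O\big((1+T/\tau)\ln Z+T/Z\big).$$

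Take $T=\lfloor c'\min\{\tau Z/\ln Z,Z^2\}\rfloor$ with a small absolute constant $c'$. For large $Z$ we get $\mathbb E\,\Pi\le Z/20$. By Markov's inequality, the run survives $T$ iterations with probability at least $1-\frac1{20}-\frac1Z\ge0.9$. In that event, $T_\epsilon>T$. ∎

### A.4 Proof of Theorem 3

After rescaling, the components are $\frac12(h\pm\sqrt\mu\,r)^2$ and the cap is $2/(1+\mu)\in[\frac32,2]$. Let the anchor be $(r_y,h_y)$, and put $\zeta=\sqrt\mu(r_y-r)$. The sampled sign $s$ gives

$$g_r=\mu r+s\sqrt\mu(h-h_y),\qquad g_h=h-s\zeta.$$

Put

$$c=\tfrac1{50},\quad T=\lfloor c^3(\tau\kappa)^{2/3}\rfloor,\quad\bar\zeta=c(\tau/\sqrt\kappa)^{1/3},\quad M=\lceil3\log_2\kappa\rceil,\quad H^2=21+5M.$$

For large $\kappa$, we have $\bar\zeta\ge2H$ and $2H\sqrt\mu\le\frac14$.

Call an iteration *favourable* if $s=-\operatorname{sign}h$, where $\operatorname{sign}0=1$. Given the past, this has probability $\frac12$. Hence, with probability at least $1-1/\kappa-\frac1{20}$, the first $T$ iterations contain no $M$ consecutive unfavourable ones and at most $20T/\tau$ refreshes. On this event we prove by induction that $\kappa/2\le r\le\kappa$ and $|h|\le H$ up to time $T$. This implies the theorem.

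The induction hypothesis gives $g_r\in[\frac14,\frac54]$. So $r$ does not increase, and $\zeta\ge0$. Denote the next point by $(r',h')$. If the step $\eta$ is positive, optimality gives $\mu r'g_r+h'g_h\ge0$, and thus

$$h'g_h\ge-\tfrac54.\tag{12}$$

It follows that $h'^2-h^2\le-2\eta h'g_h\le5$ in every iteration.

In a favourable iteration with $|h|\ge4$, the numbers $g_h$ and $h$ have the same sign and $|g_h|\ge|h|$. The unconstrained minimizer is then positive and at most $1+\frac5{64}$, which is below the cap. So $h'g_h=-\mu r'g_r$ and $|h'|<1$. Thus $h'^2\le21$ after every favourable iteration, which proves $|h'|\le H$.

To bound the fall of $r$, consider the iterations between two refreshes. Each raises $\zeta$ by at least $\sqrt\mu\,\eta/4$. So the steps taken while $\zeta\le\bar\zeta$ sum to at most $4\bar\zeta\sqrt\kappa+2$. After that, $|g_h|\ge\bar\zeta/2$, and

$$\eta|g_h|=|h-h'|\le|h|-|h'|+5/\bar\zeta.$$

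Indeed, if $\eta=0$ or $h'g_h\ge0$, then $|h-h'|=|h|-|h'|$. Otherwise (12) gives $|h'|\le5/(2\bar\zeta)$. By telescoping, $l$ such consecutive steps sum to at most $1+10l/\bar\zeta^2$.

Using $\tau\le\kappa^2$, all steps so far therefore sum to at most

$$(1+20T/\tau)(4\bar\zeta\sqrt\kappa+3)+10T/\bar\zeta^2\le(5c+100c^4+10c)\kappa\le16c\kappa.$$

Hence $r$ has fallen by at most $20c\kappa=0.4\kappa$, which closes the induction. ∎
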